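# A density theorem for dynamical sampling of bandlimited signals on irregular sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandlimited function on $\mathbb R$ evolves according to $\partial_tu=P(D)u$, where $P$ is a polynomial of degree at least two. It is sampled at finitely many times on arbitrary separated sets. We prove that if the combined lower density exceeds the Nyquist rate, then the signals whose samples all vanish form a finite-dimensional space. A bounded number of well-placed extra samples in each long block then makes the recovery stable. Hence a scheme can be stabilized by extra samples of arbitrarily small density exactly when it meets Landau's density condition. For fixed sensors read at equally spaced times, the space of undetected signals stops shrinking after a number of readings that depends on the sensor set only through its density and separation. Above the Nyquist rate, extra samples of small density $\epsilon$ can keep the noise amplification below $e^{C/\epsilon}$, and this order cannot be improved in general.

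## 1. Introduction

Let $PW$ be the space of functions in $L^2(\mathbb R)$ whose Fourier transform $\hat f(\xi)=\int f(x)e^{-ix\xi}dx$ is supported in $[-\pi,\pi]$. By Shannon's theorem, $f\mapsto f|_{\mathbb Z}$ is a unitary map of $PW$ onto $\ell^2(\mathbb Z)$. The theorems of Beurling [7] and Landau [14] show that the regularity of $\mathbb Z$ hardly matters. A separated set allows stable recovery in $PW$ if its lower density is greater than $1$, and does not if that density is less than $1$.

Suppose now that $f$ is an initial temperature, and that we can afford one thermometer for every five units of length. If each thermometer is read six times, the number of samples exceeds the Nyquist count. This need not suffice: thermometers on $5\mathbb Z$ never detect $\sin(\pi x/5)$. On a lattice, the Poisson summation formula shows exactly what is lost. For scattered thermometers that formula is unavailable, and it is not evident that the six readings supply independent information.

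**The density problem in dynamical sampling.** The states $f_{t_1},\dots,f_{t_N}$ of an evolving signal are sampled on irregular sets $X_1,\dots,X_N$ whose combined density exceeds the Nyquist rate. How much of $f$ can escape the samples, and how many extra samples restore stability?

Lu and Vetterli [15] observed that lattices fail for the heat flow and proposed periodic nonuniform patterns. Aldroubi, Davis and Krishtal [2, 3] analyzed the lattice $m\mathbb Z$. For symmetric decreasing filters they found that $m$ readings fail at only finitely many frequencies. For odd $m$ and $n$, they showed that $(m-1)/2$ extra samples in each block of length $mn$ repair the failure [3, Theorem 2.4]. The problem with general sets $X_j$ is also formulated in [3]. Further results on periodic sets, and necessary conditions on densities and gaps, appear in [4, 13]; see [1] for a survey.

Ulanovskii and Zlotnikov [18] characterized, for a class of even kernels, the irregular sets that give stable recovery at every bandwidth when observed over a whole time interval. Sharp density theorems for irregular sets are also known when consecutive spatial derivatives are sampled [11]. Such samples are multiple zeros of a single function and can be counted by Jensen's formula. Samples taken at different times are zeros of different functions.

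We show that the behavior found in [3] for lattices holds for every separated scheme above the Nyquist rate. Only a finite-dimensional space is lost, and boundedly many extra samples per long block restore stability. We work on the line, with bandlimited signals and finitely many sampling times. The evolution may be given by any constant-coefficient equation $\partial_tu=P(D)u$ of order at least two, such as the heat, advection–diffusion, Schrödinger or Airy equation. Our constants come from a compactness argument and are not explicit.

The idea is to move the frequency band by a complex number $\zeta$. For a suitable large $\zeta$, the evolution is nearly a translation in the imaginary direction. Samples from different times then lie on different horizontal lines, where Jensen's formula counts all of them. A determinant that is entire in $\zeta$ carries this information back to the original band, at the cost of boundedly many dimensions.

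### 1.1. Organization

Section 2 states the density theorems, specializes them to fixed sensors, and ends with their proofs. Section 3 gives upper and lower bounds on the amplification of noise, with proofs in a final subsection.

## 2. Dynamical sampling on irregular sets

Let $D=-i\,d/dx$, let $P$ be a complex polynomial, and put $f_t=e^{tP(D)}f$. Thus $P(\xi)=-\xi^2$ gives the heat equation. Fix times $0=t_1<\dots<t_N$. A *scheme* is a set
$$\Lambda=\bigcup_{j=1}^N X_j\times\{t_j\},\qquad X_j\subset\mathbb R,$$
where some $X_j$ may be empty. It is *$\delta$-separated* if distinct points of the same $X_j$ are at least $\delta$ apart, and *separated* if this holds for some $\delta>0$. Its lower density is
$$d^-(\Lambda)=\liminf_{r\to\infty}\ \inf_{|I|=r}\ \frac1r\sum_{j=1}^N\#(X_j\cap I),$$
where $I$ runs over intervals. The upper density $d^+$ and the densities of subsets of $\mathbb R$ are defined analogously.

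If $d^+(\Lambda)<\infty$, the operator $\mathbf A_\Lambda f=(f_t(x))_{(x,t)\in\Lambda}$ is bounded from $PW$ to $\ell^2(\Lambda)$. We call $\Lambda$ *stable* if $\mathbf A_\Lambda$ has a bounded left inverse. Adding samples of the initial state on a set $\Omega$ gives the scheme $\Lambda_\Omega=\Lambda\cup(\Omega\times\{0\})$.

As the example $\sin(\pi x/5)$ shows, obstructions to stability need not be square integrable. We therefore use the space $\mathcal E$ of entire functions that satisfy
$$|f(z)|\le C_\eta\, e^{\pi|\operatorname{Im}z|+\eta|z|}\qquad\text{for every }\eta>0 .$$
It contains all functions of polynomial growth with spectrum in $[-\pi,\pi]$. The operator $e^{tP(D)}$ acts on $\mathcal E$ by its power series in $D$. The *blind space* of $\Lambda$ is
$$\mathcal K(\Lambda)=\{f\in\mathcal E:\ f_t(x)=0\text{ for all }(x,t)\in\Lambda\}.$$

**Theorem 2.1.** *Let $\deg P\ge2$, $\delta>0$ and $\rho>1$. There is an integer $k$, depending only on $P,t_1,\dots,t_N,\delta$ and $\rho$, such that every $\delta$-separated scheme with $d^-(\Lambda)\ge\rho$ satisfies*
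$$\dim\mathcal K(\Lambda)\le k .$$

The sets $X_j$ may be unrelated to each other, and $k$ does not depend on the lengths of their gaps. The same $k$ bounds the number of extra samples.

**Theorem 2.2.** *Under the hypotheses of Theorem 2.1, for every integer $n\ge n_0(\Lambda)$ there is a set $\Omega\subset\mathbb Z$, with at most $k$ points in each block $[ln,(l+1)n)$, $l\in\mathbb Z$, such that $\Lambda_\Omega$ is stable.*

The positions of the extra samples depend on $\Lambda$. Letting $n$ grow gives a converse to Landau's necessary condition.

**Corollary 2.3.** *Let $\deg P\ge2$ and let $\Lambda$ be separated. Then $d^-(\Lambda)\ge1$ if and only if for every $\epsilon>0$ there is $\Omega\subset\mathbb R$ with $d^+(\Omega)<\epsilon$ such that $\Lambda_\Omega$ is stable.*

*Remark 2.1.* Both $\deg P\ge2$ and $\rho>1$ are needed in Theorem 2.1. For the transport equation, $f_t=f(\cdot+t)$. The choice $X_j=2\mathbb Z$, $t_j=2(j-1)$ has density $N/2$ but only repeats the samples on $2\mathbb Z$. For $N=1$, deleting the powers of $2$ from $\mathbb Z$ leaves density $1$ and an infinite-dimensional blind space.

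*Remark 2.2.* If all $X_j$ lie in $\mathbb Z$, Theorem 2.2 is a statement about the model $\ell^2(\mathbb Z)$ of [3], for the filters with symbols $e^{tP(\xi)}$, $|\xi|\le\pi$. It fails for finitely supported filters, because a sufficiently long gap then hides a finitely supported signal.

### 2.1. Fixed sensors

Fix $\tau>0$. Let $\mathcal K_N(X)$ be the blind space of $X\times\{0,\tau,\dots,(N-1)\tau\}$, and put $\mathcal K_\infty(X)=\bigcap_N\mathcal K_N(X)$. On $m\mathbb Z$, if $m$ readings do not give stable recovery then no larger number does [3, Theorem 2.1]. The blind spaces of irregular sets saturate in a similar way.

**Theorem 2.4.** *Let $\deg P\ge2$ and $\tau,\delta,m>0$. There is $N_0=N_0(P,\tau,\delta,m)$ such that*
$$\mathcal K_N(X)=\mathcal K_\infty(X)\qquad(N\ge N_0)$$
*for every $\delta$-separated set $X$ with $d^-(X)\ge1/m$. This space is finite-dimensional and consists of exponential polynomials with frequencies in $[-\pi,\pi]$.*

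For the heat equation this gives a complete criterion, with no extra samples.

**Corollary 2.5.** *Let $P(\xi)=-\xi^2$, let $X$ be as in Theorem 2.4, and let $N\ge N_0$.*

1. *$\mathcal K_N(X)=\{0\}$ if and only if $X$ is not contained in an arithmetic progression with step at least $1$.*
2. *If $X\subset\mathbb Z$, then $X\times\{0,\tau,\dots,(N-1)\tau\}$ is stable if and only if there is $r$ such that, for every interval $I$ of length $r$, the differences of the points of $X\cap I$ have greatest common divisor $1$.*

The arithmetic obstruction, and the reflection argument that identifies it, are those of [18]. What is new is that one finite number of readings serves all sets of a given density and separation.

### 2.2. Proofs for Section 2

For an entire function $\phi(\xi)=\sum\phi_l\xi^l$ and a function $g$ of exponential type, let $\phi(D)g=\sum\phi_lD^lg$. If $|g(z_0+z)|\le Me^{b|z|}$ for all $z$, Cauchy's estimates give $|g^{(l)}(z_0)|\le M(eb)^l$. Hence
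$$|\phi(D)g(z_0)|\le 2M\max_{|\xi|\le6b}|\phi(\xi)|. \tag{2.1}$$
This calculus is multiplicative and satisfies $\phi(D)e^{i\xi z}=\phi(\xi)e^{i\xi z}$ and $e^{cD}g=g(\cdot-ic)$. It commutes with locally uniform limits of functions that share a bound $Me^{b|z|}$.

Assume the hypotheses of Theorem 2.1. A constant is *structural* if it depends only on $P,t_1,\dots,t_N,\delta,\rho$. Fix structural constants $s>\pi$, $\varepsilon>0$ and $0<\theta<1$ with
$$s/\pi\le\theta^2(\rho-2\varepsilon). \tag{2.2}$$
Since $ue^{(1-u^2)/2}<1$ for $0\le u<1$, there are structural $\eta,\alpha>0$ such that
$$|\xi|<s\quad\text{and}\quad\frac{|\xi|}{s}\exp\Big(\frac12-\frac{\operatorname{Re}(\xi^2)}{2s^2}\Big)\le e^{-6\alpha}\qquad\text{if }\operatorname{dist}(\xi,[-\pi,\pi])\le3\eta . \tag{2.3}$$
We equip $\mathcal E$ with the norm $\|f\|_*=\sup_z|f(z)|e^{-\pi|\operatorname{Im}z|-\eta|z|}$. The theorems above follow from a local estimate.

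**Proposition 2.6.** *There are structural constants $k,C,c>0$ and a number $n_0(\Lambda)$ with the following property. For $n\ge n_0$ and $u\in\mathbb R$, every set $S\subset[u,u+n]$ has a subset $\Omega$ of at most $k$ points such that, for all $f\in\mathcal E$,*
$$\sup_S|f|\le e^{Cn}\max\big\{|f_t(x)|:(x,t)\in\Lambda_\Omega,\ |x-u|\le Cn\big\}+e^{-cn}\|f(u+\cdot)\|_* . \tag{2.4}$$

Its proof needs three lemmas. For a positive integer $L$, let $\mathcal P_L$ be the space of polynomials of degree less than $L$, and put
$$R=2L/s^2,\qquad J=\big[-sR-\sqrt L,\ sR+\sqrt L\,\big].$$
The first lemma replaces signals by modulated polynomials.

**Lemma 2.7.** *For $f\in\mathcal E$ and complex $\zeta$ with $|\zeta|\le\eta$, there is $p\in\mathcal P_L$ such that*
$$\big|e^{t_jP(\zeta+D)}p(x)-e^{-i\zeta x}f_{t_j}(x)\big|\le Ce^{-6\alpha L+x^2/(2R)}\|f\|_*$$
*for all $j$ and all real $x$, with a structural constant $C$.*

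*Proof.* Take the Taylor polynomial of degree $L-1$ in $\xi$ of $\exp(i\xi z+R\xi^2/4)$ and multiply it by $e^{-R\xi^2/4}$. As a function of $z$, the result is a polynomial $p_\xi\in\mathcal P_L$. For $|\xi|<s$, Cauchy's formula for the remainder reads
$$e^{i\xi z}-p_\xi(z)=\frac1{2\pi i}\int_{|\omega|=s}\Big(\frac\xi\omega\Big)^Le^{R(\omega^2-\xi^2)/4}\,\frac{e^{i\omega z}}{\omega-\xi}\,d\omega .$$
Applying $e^{t_jP(\zeta+D)}$ inserts the bounded factor $e^{t_jP(\zeta+\omega)}$. If $|\omega|=s$ and $b=\operatorname{Im}\omega$, then
$$\operatorname{Re}\big(i\omega x+R\omega^2/4\big)=\frac L2-bx-\frac{Rb^2}2\le\frac L2+\frac{x^2}{2R}.$$
Therefore, for $\xi$ as in (2.3),
$$\big|e^{t_jP(\zeta+\xi)}e^{i\xi x}-e^{t_jP(\zeta+D)}p_\xi(x)\big|\le Ce^{-6\alpha L+x^2/(2R)} .$$

Let $\gamma$ be the boundary of the $2\eta$-neighborhood of $[-\pi,\pi]$. Pólya's representation by the Borel transform [8, Chapter 5] gives
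$$f(z)=\int_\gamma e^{i\xi z}F(\xi)\,d\xi, \tag{2.5}$$
where $F$ is holomorphic off $[-\pi,\pi]$, vanishes at infinity, and satisfies $|F|\le\|f\|_*/(2\pi\eta)$ on $\gamma$. Take $p=\int_\gamma p_{\xi-\zeta}F(\xi)\,d\xi$. ∎

Next we adapt the Gaussian weight to the samples. Let $\chi(x)=\max(1-|x|,0)$. For $H\ge1$ define the local density
$$w_{\Lambda,H}(x)=\frac1H\sum_{(y,t)\in\Lambda}\chi\Big(\frac{x-y}H\Big).$$
It is continuous and bounded by $W=N(1+2/\delta)$. We write $U^\sigma(z)=\int\log|z-x|\,\sigma(x)\,dx$.

**Lemma 2.8.** *There is a structural constant $B$ with the following property. Let $H\ge1$, $w=w_{\Lambda,H}$ and $L\ge L_0(\Lambda,H)$. Then there is a function $\sigma$ with*
$$0\le\sigma\le\theta w,\qquad\int\sigma=L,\qquad\operatorname{supp}\sigma\subset\{w\ge\varepsilon\}\cap\big\{|x|\le sR+\tfrac12\sqrt L\big\},$$
*such that $\Psi=U^\sigma+\mathrm{const}$, for a suitable constant, is $B$-Lipschitz on $\mathbb C$ and satisfies*
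$$\big|\Psi(x)-x^2/(2R)\big|\le\alpha L\qquad(x\in J). \tag{2.6}$$
*The same $L_0$ serves all translates of $\Lambda$.*

*Proof.* Let $\sigma_0(x)=(\pi R)^{-1}\sqrt{s^2R^2-x^2}$ on $[-sR,sR]$, and $\sigma_0=0$ elsewhere. This semicircle density has mass $L$ and is at most $s/\pi$. On its support, $U^{\sigma_0}(x)-x^2/(2R)$ is constant [17].

Put $w_0=w\mathbf 1_{\{w\ge\varepsilon\}}$. Since $w_0\ge w-\varepsilon$, there is $G=G(\Lambda,H)$ such that $w_0$ has mean at least $\rho-2\varepsilon$ on every interval of length $G$. Partition $\mathbb R$ into such intervals. On each of them, let $\sigma_1$ be the multiple of $w_0$ that has the same mass there as $\sigma_0$. By (2.2), $\sigma_1\le\theta^2w_0$.

The difference $\sigma_1-\sigma_0$ is bounded and has mean zero on each interval of the partition. So the $l$-th interval from a real point $x$ contributes $O(G/(1+l))$ to its potential at $x$. Hence $U^{\sigma_1}-U^{\sigma_0}=O(G\log L)$ on $J$.

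To bound the gradient we use a conformal map, as in the computation of the analytic capacity of linear sets [16]. For $B\ge4W$, set
$$\Phi_1(z)=\int\frac{\sigma_1(x)}{z-x}\,dx,\qquad \Phi=B\tanh(\Phi_1/B).$$
In the upper half-plane, $-\pi W\le\operatorname{Im}\Phi_1\le0$. For real $a$ and $|b|\le\pi/4$ we have $|\tanh(a+ib)|\le1$, and
$$\operatorname{Im}\tanh(a+ib)=\frac{\sin2b}{\cosh2a+\cos2b}$$
lies between $0$ and $\tan b$. Thus $|\Phi|\le B$. The boundary function $\sigma=-\pi^{-1}\operatorname{Im}\Phi(\cdot+i0)$ satisfies
$$0\le\sigma\le\frac B\pi\tan\frac{\pi\sigma_1}B\le\frac{\sigma_1}\theta\le\theta w_0$$
once $B$ is large in terms of $W$ and $\theta$. This gives the support condition when $\sqrt L\ge2G$.

Since $\Phi$ is bounded and $\Phi(z)\sim L/z$ at infinity, it is the Cauchy transform of $\sigma$, and $\int\sigma=L$. The potential $U^\sigma$ is continuous, and $|\nabla U^\sigma|=|\Phi|\le B$ off $\mathbb R$. So $U^\sigma$ is $B$-Lipschitz.

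At height $y>0$ we have $|\Phi_1|\le L/y$. Therefore
$$\big|\partial_y(U^\sigma-U^{\sigma_1})\big|=|\operatorname{Im}(\Phi-\Phi_1)|\le\min\{\pi W,\ CB^{-2}(L/y)^3\},$$
with an absolute constant $C$. The difference of the potentials vanishes at infinity. Integrating in $y$ and splitting the integral at $y=LB^{-1/2}$ gives
$$|U^\sigma-U^{\sigma_1}|\le(\pi WB^{-1/2}+CB^{-1})L\quad\text{on }\mathbb R.$$
Fix $B$ so that this is at most $\alpha L/2$. On $J\setminus[-sR,sR]$, both $U^\sigma$ and $x^2/(2R)$ differ by $O(\sqrt L)$ from their values at the nearer of the points $\pm sR$. So (2.6) holds for large $L$. ∎

The third lemma is the only place where $\deg P\ge2$ is used. Call a triple $(\Gamma,\Psi,g)$ *$H$-admissible* if:

- $\Gamma=\bigcup_jY_j\times\{t_j\}$ is a $\delta$-separated scheme, of any density, with $w_{\Gamma,H}(0)\ge\varepsilon$;
- $\Psi$ is a $B$-Lipschitz subharmonic function on $\mathbb C$ with $\Psi(0)=0$, whose Riesz measure $\Delta\Psi/2\pi$ is carried by $\mathbb R$ and is at most $\theta w_{\Gamma,H}(x)\,dx$;
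- $g$ is entire, $|g|\le e^\Psi$, and $|g(0)|=1$.

**Lemma 2.9.** *There are structural $H\ge1$, $c_0>0$ and $\zeta_0\in\mathbb C$ with $|\zeta_0|>\eta$ such that, for every $H$-admissible triple, some $(x,t)\in\Gamma$ with $|x|\le1/c_0$ satisfies*
$$e^{-\Psi(x)}\big|e^{tP(\zeta_0+D)}g(x)\big|\ge c_0 .$$

The proof uses Beurling's weak limits [7] and scaling limits of subharmonic functions in the manner of Azarin [6]. We need the following compactness theorem [12, Theorem 4.1.9]. A sequence of subharmonic functions on $\mathbb C$ that is locally uniformly bounded above has a subsequence $v_l$ that converges either in $L^1_{\rm loc}$ to a subharmonic function $v$, or locally uniformly to $v\equiv-\infty$. In both cases $\limsup_l\sup_Kv_l\le\sup_Kv$ for every compact $K$.

*Proof.* For each positive integer $H$ choose $\zeta_H$ with $P'(\zeta_H)=H$. Then $|\zeta_H|\to\infty$, and
$$P(\zeta_H+\xi)=P(\zeta_H)+H\xi+r_H(\xi),\qquad r_H/H\to0\ \text{ locally uniformly}, \tag{2.7}$$
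because $P^{(l)}/P'$ vanishes at infinity for $l\ge2$.

For fixed $H$, the admissible triples form a sequentially compact family. Here the counting measures of the $Y_j$ converge vaguely, while $\Psi$ and $g$ converge locally uniformly. So if no $c_0$ works for the pair $(H,\zeta_H)$, a limit yields an $H$-admissible triple $(\Gamma_H,\Psi_H,g_H)$ with
$$e^{t_jP(\zeta_H+D)}g_H=0\quad\text{on }Y_{H,j},\qquad j=1,\dots,N.$$
Suppose that this happens for all large $H$. We derive a contradiction, passing to subsequences freely.

*Step 1: all times have the same scaling limit.* Put $g_{H,j}=e^{t_jr_H(D)}g_H$, so that $g_{H,1}=g_H$. By (2.7),
$$g_{H,j}=0\quad\text{on }Y_{H,j}-iHt_j. \tag{2.8}$$
By (2.1), $|g_{H,j}(z)|\le e^{H+B|z|}$ for large $H$. Hence we may assume that
$$v_{H,j}(z)=H^{-1}\log|g_{H,j}(Hz)|$$
converges to some $v_j$ in the sense described above. We claim that
$$\limsup_Hv_{H,j}(z_0)\le v_l(z_0)\qquad\text{for all }j,l\text{ and }z_0\in\mathbb C. \tag{2.9}$$

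Let $a>v_l(z_0)$. By upper semicontinuity and the compactness theorem, there is $r>0$ such that $|g_{H,l}(Hz_0+z)|\le e^{Ha}$ for $|z|\le Hr$ and large $H$. Together with the global bound, this gives
$$|g_{H,l}(Hz_0+z)|\le e^{Ha+b|z|}\quad(z\in\mathbb C),\qquad b=B+\frac{1+B|z_0|+|a|}r .$$
The number $b$ does not depend on $H$. Since $g_{H,j}=e^{(t_j-t_l)r_H(D)}g_{H,l}$, the estimates (2.1) and (2.7) give $|g_{H,j}(Hz_0)|\le e^{Ha+o(H)}$. This proves (2.9).

Taking $j=1$ and $z_0=0$ shows that $v_l(0)\ge0$, so no $v_l$ is identically $-\infty$. Then (2.9) gives $v_j\le v_l$ almost everywhere for all $j,l$. Thus all the $v_j$ equal one subharmonic function $v$.

We may also assume that $H^{-1}\Psi_H(H\,\cdot)$ converges locally uniformly to a subharmonic function $\Theta$. Then
$$v\le\Theta,\qquad v(0)=\Theta(0)=0. \tag{2.10}$$

*Step 2: counting zeros.* Let $\nu_j$ be a vague limit of the measures that give mass $1/H$ to each point of $H^{-1}Y_{H,j}$. Put $\nu=\sum_j\nu_j$ and $h(u)=\nu([-u,u])$. Separation gives $\nu\le W\,dx$. Admissibility gives $(\nu*\chi)(0)\ge\varepsilon$, so $h(u)\ge\varepsilon$ for $u\ge1$. It also shows that the Riesz measure $\mu_\Theta$ of $\Theta$ is carried by $\mathbb R$ and is at most $\theta(\nu*\chi)\,dx$.

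By (2.8), the Riesz measure $\mu_v$ dominates the translate of $\nu_j$ to the line $\operatorname{Im}z=-t_j$, for each $j$. These lines are disjoint, so $\mu_v$ dominates the *sum* of the translates. With $T=t_N$, we obtain
$$\mu_v\{|z|\le u\}\ge h(u-T)\quad(u\ge T),\qquad\mu_\Theta\{|z|\le u\}\le\min\{2Wu,\ \theta h(u+1)\}.$$
Jensen's formula and (2.10) now yield, for large $r$,
$$\int_T^r\frac{h(u-T)}u\,du\le2W+\theta\int_1^r\frac{h(u+1)}u\,du .$$
Shift the variables and use $h(u)\le2Wu$ near the endpoints. It follows that
$$\int_2^rh(u)\Big(\frac1{u+T}-\frac\theta{u-1}\Big)du$$
is bounded above as $r\to\infty$. But the integrand is at least $\varepsilon(1-\theta)/(2u)$ for large $u$. This is a contradiction. ∎

We now transfer this estimate from $\zeta_0$ to a small $\zeta$. The use of subharmonicity of a determinant to limit the number of small singular values is in the spirit of Craig and Simon [9]. The extra points are chosen by the classical maximal-volume exchange.

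*Proof of Proposition 2.6.* All thresholds below are the same for translates of $\Lambda$, so we may take $u=0$. Choose a structural $\beta>0$ such that $|x|\le\beta L$ implies $x\in J$ and $\eta|x|+x^2/(2R)\le\alpha L$. Put $L=\lceil n/\beta\rceil$, with $n$ large. Take $H,\zeta_0,c_0$ from Lemma 2.9, and then $\sigma,\Psi$ from Lemma 2.8.

Give $\mathcal P_L$ the norm $\|p\|=\sup_{\mathbb C}|p|e^{-\Psi}$. For $\lambda=(x,t)\in\mathbb R\times\{t_1,\dots,t_N\}$, define the functional
$$\ell^\zeta_\lambda(p)=e^{-\Psi(x)}\,e^{tP(\zeta+D)}p(x).$$
It is an entire function of $\zeta$. Since $\Psi$ is $B$-Lipschitz, (2.1) gives a structural $M$ such that $\|\ell_\lambda^\zeta\|\le M$ for all $\lambda$ and all $|\zeta|\le2|\zeta_0|$.

*Step 1: a large determinant at $\zeta_0$.* Let $\|p\|=1$. The function $\log|p|-\Psi$ is subharmonic off $\operatorname{supp}\sigma$ and tends to $-\infty$ at infinity. So it attains its maximum at some $x_0\in\operatorname{supp}\sigma$. The translate of $\Lambda$ by $-x_0$, together with $\Psi(x_0+\cdot)-\Psi(x_0)$ and $e^{-\Psi(x_0)}p(x_0+\cdot)$, is an $H$-admissible triple. If $\sqrt L\ge2/c_0$, Lemma 2.9 therefore gives
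$$\max\big\{|\ell_\lambda^{\zeta_0}(p)|:\lambda=(x,t)\in\Lambda,\ x\in J\big\}\ge c_0\|p\|\qquad(p\in\mathcal P_L). \tag{2.11}$$

Let $\det$ be an alternating $L$-linear form on the dual of $\mathcal P_L$. Normalize it so that its largest modulus on $L$-tuples from the dual unit ball is $1$. By the Hahn–Banach theorem, every element of that ball is a combination of the functionals in (2.11), with coefficients of $\ell^1$-norm at most $1/c_0$. Expanding a maximizing tuple by multilinearity, we find samples $\lambda_1,\dots,\lambda_L\in\Lambda$ over $J$ such that the entire function
$$Z(\zeta)=\det\big(\ell^\zeta_{\lambda_1},\dots,\ell^\zeta_{\lambda_L}\big)$$
satisfies $|Z(\zeta_0)|\ge c_0^L$.

*Step 2: a large determinant near $0$.* We have $|Z|\le M^L$ on the disc $|\zeta|\le2|\zeta_0|$. Put $\vartheta=\log2/\log(2|\zeta_0|/\eta)$. Hadamard's three circles theorem gives a point $\zeta$ with $|\zeta|=\eta$ and
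$$|Z(\zeta)|\ge M^L(c_0/M)^{L/\vartheta}. \tag{2.12}$$
We fix this $\zeta$ and drop it from the notation for the functionals.

*Step 3: the extra samples.* Start from $(\lambda_1,\dots,\lambda_L)$. Whenever replacing one entry by a point $(y,0)$ with $y\in S$ multiplies $|\det|$ by more than $e^{\alpha L}$, make that replacement. The determinant never exceeds $M^L$ in modulus. By (2.12), the process stops after at most
$$k=\Big\lceil\frac{\log(M/c_0)}{\vartheta\alpha}\Big\rceil$$
steps. This number is structural; in particular, it does not depend on $L$.

Let $\Omega$ be the set of points $y$ that were used, and denote the final tuple again by $(\lambda_1,\dots,\lambda_L)$. By Cramer's rule, every $y\in S$ has a representation
$$\ell_{(y,0)}=\sum_{l=1}^Lb_l\,\ell_{\lambda_l},\qquad|b_l|\le e^{\alpha L}. \tag{2.13}$$

Given $f\in\mathcal E$, put $\tilde f(x,t)=e^{-i\zeta x-\Psi(x)}f_t(x)$. Lemma 2.7 and (2.6) provide $p\in\mathcal P_L$ with
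$$|\ell_\lambda(p)-\tilde f(\lambda)|\le Ce^{-5\alpha L}\|f\|_*$$
for all $\lambda$ over $J$. Applying (2.13) to $p$, we get
$$|\tilde f(y,0)|\le Le^{\alpha L}\max_l|\tilde f(\lambda_l)|+2CLe^{-4\alpha L}\|f\|_* .$$
By (2.6) and the choice of $\beta$, $|f(y)|\le e^{2\alpha L}|\tilde f(y,0)|$ for $y\in S$. Also $|\tilde f(x,t)|\le e^{\eta|x|+\alpha L}|f_t(x)|$ for $x\in J$. Since $L$ and $|J|$ are comparable to $n$ with structural constants, (2.4) follows for large $n$. ∎

*Proof of Theorem 2.1.* Suppose that $E\subset\mathcal K(\Lambda)$ is a subspace of dimension $k+1$. Apply Proposition 2.6 with $u=0$ and $S=[0,n]$. Some $f^{[n]}\in E$ with $\|f^{[n]}\|_*=1$ vanishes on $\Omega$, and then $|f^{[n]}|\le e^{-cn}$ on $[0,n]$. The unit sphere of $E$ is compact. So a subsequence converges to a nonzero entire function that vanishes on $[0,\infty)$, which is impossible. ∎

*Proof of Theorem 2.2.* For each $l\in\mathbb Z$, apply Proposition 2.6 with $u=ln$ and $S=\mathbb Z\cap[ln,(l+1)n)$. Let $\Omega$ be the union of the resulting sets.

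Let $f\in PW$. The mean value inequality on unit discs gives
$$\|f(u+\cdot)\|_*^2\le C\iint|f(x+iy)|^2e^{-2\pi|y|-\eta|y|-\eta|x-u|}\,dx\,dy .$$
By Plancherel's theorem, $\int|f(x+iy)|^2dx\le e^{2\pi|y|}\|f\|_2^2$. Hence $\sum_l\|f(ln+\cdot)\|_*^2\le C_1\|f\|_2^2$, with a structural $C_1$.

Now square (2.4) and sum over all integers. Each sample occurs for at most $2C+1$ blocks, so
$$\|f\|_2^2=\sum_{y\in\mathbb Z}|f(y)|^2\le2n(2C+1)e^{2Cn}\|\mathbf A_{\Lambda_\Omega}f\|^2+2C_1ne^{-2cn}\|f\|_2^2 . \tag{2.14}$$
For large $n$ the last term is at most $\frac12\|f\|_2^2$, and stability follows. ∎

*Proof of Corollary 2.3.* Let $\Lambda$ be $\delta$-separated with $d^-(\Lambda)\ge1$. For large $q$, pick in each interval $[lq,lq+\delta]$ a point at distance at least $\delta/3$ from $X_1$. Adding these points at time $0$ gives a separated scheme of lower density at least $1+1/q$. Theorem 2.2 stabilizes it. The total extra density is at most $1/q+k/n$, which is less than $\epsilon$ if first $q$ and then $n$ is taken large.

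The converse is Landau's dimension count. If $d^-(\Lambda)<1$ and $d^+(\Omega)$ is small, then $d^-(\Lambda_\Omega)<b^3$ for some $b<1$. Choose a Schwartz function $\varphi\in PW$ whose translates by $b^{-1}\mathbb Z$ are orthonormal. There are arbitrarily long intervals $I$ carrying fewer than $b^3|I|$ samples. At least $b^2|I|-1$ translates of $\varphi$ are centered in the concentric interval of length $b|I|$. For long $I$, some combination of them of norm one therefore has zero samples over $I$. By the Cauchy–Schwarz inequality and the rapid decay of the $\varphi_{t_j}$, its remaining samples tend to $0$ in $\ell^2$ as $|I|\to\infty$. So $\Lambda_\Omega$ is not stable. ∎

*Proof of Theorem 2.4.* Let $A=e^{\tau P(D)}$ and $N_1=\lceil2m\rceil$. Theorem 2.1 with $\rho=2$ gives $\dim\mathcal K_{N_1}(X)\le k=k(P,\tau,\delta,m)$. The spaces $\mathcal K_N=\mathcal K_N(X)$ decrease, and
$$\mathcal K_{N+1}=\{f\in\mathcal K_1:Af\in\mathcal K_N\}.$$
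So once two consecutive spaces coincide, all later ones do. Hence $N_0=N_1+k$ works.

The space $\mathcal K_\infty$ is finite-dimensional and $A$-invariant. Each of its elements $f$ therefore satisfies $\phi(D)f=0$, where $\phi=q(e^{\tau P})$ for a nonzero polynomial $q$. By (2.5), all moments of $\phi F$ on $\gamma$ vanish, so $\phi F$ extends to an entire function. Since $\phi\not\equiv0$, the function $F$ is rational with poles in $[-\pi,\pi]$. Then (2.5) shows that $f$ is an exponential polynomial of the stated kind. ∎

*Proof of Corollary 2.5.* (1) Let $0\ne f\in\mathcal K_N=\mathcal K_\infty$. The derivatives of $f$ span a finite-dimensional space on which $D^2$ has real spectrum. On that space, $D^2$ is a polynomial in $A=e^{-\tau D^2}$. Hence all even derivatives of $f$ vanish on $X$, so $f$ is odd about each point of $X$.

It follows that $f$ is nonconstant and has the periods $2(x-x')$ for $x,x'\in X$. If $2h$ is its least period, then $X\subset x_0+h\mathbb Z$. Moreover $h\ge1$, since the frequencies of $f$ lie in $[-\pi,\pi]$. Conversely, $\sin(\pi(x-x_0)/h)$ is blind on any such progression.

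The same argument shows that if $X\subset\mathbb Z$ and its differences have greatest common divisor $1$, then every element of $\mathcal K_N$ is a multiple of $\sin\pi z$.

(2) For $f\in PW$ we have $f_{j\tau}|_{\mathbb Z}=a_j*(f|_{\mathbb Z})$, where
$$a_j(l)=\frac1{2\pi}\int_{-\pi}^\pi e^{-j\tau\xi^2+il\xi}\,d\xi=O(l^{-2}).$$
We use a version of Wiener's lemma [10, Appendix]; see also [5]. Suppose that a matrix is indexed by two separated subsets of $\mathbb R$ and has entries $O((1+|x-y|)^{-2})$. If it is bounded below on $\ell^\infty$, then it is bounded below on $\ell^2$. We index the row $(x,j)$ of the sampling matrix by $x+j/N$.

Assume the divisor condition, and suppose that the matrix is not bounded below on $\ell^\infty$. Translating and taking pointwise limits, we obtain a bounded sequence $c\ne0$ and a limit $X'$ of translates of $X$ such that $a_j*c=0$ on $X'$ for $0\le j<N$. The set $X'$ inherits the separation, the density bound and the divisor condition. With $\operatorname{sinc}z=\sin(\pi z)/(\pi z)$, put
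$$f(z)=c(0)\operatorname{sinc}z+\sum_{l\ne0}c(l)\,\frac zl\operatorname{sinc}(z-l).$$
By the Cauchy–Schwarz inequality, the series converges locally uniformly and its partial sums are bounded by $C(1+|z|)e^{\pi|\operatorname{Im}z|}$. Its $l$-th term differs from $c(l)\operatorname{sinc}(z-l)$ by a multiple of the eigenfunction $\sin\pi z$. Hence $f\in\mathcal E$ and $f_{j\tau}|_{\mathbb Z}=a_j*c$. So $f\in\mathcal K_N(X')$ is a multiple of $\sin\pi z$, which contradicts $f|_{\mathbb Z}=c\ne0$. Thus the scheme is stable.

Now suppose that the divisor condition fails. Since $X$ has bounded gaps, there is a fixed $q\ge2$ such that, for every $r$, some integer translate of $X$ meets $[-r,r]$ only in points of $q\mathbb Z$. If $X$ gave stability, then applying the sampling inequality for these translates to a fixed $f$ and letting $r\to\infty$ would give stability for $q\mathbb Z$. This is false by [3, Corollary 2.2], because the symbol takes the same value at the aliased frequencies $\pm\pi/q$. ∎

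## 3. Stability under additive noise

Let $\|\mathbf A_\Lambda^\dagger\|$ denote the least $K$ such that $\|f\|_2\le K\|\mathbf A_\Lambda f\|$ on $PW$, with $K=\infty$ if $\Lambda$ is not stable. If the samples of a stable scheme are corrupted by $\mathbf e\in\ell^2(\Lambda)$, the least squares reconstruction has error at most $\|\mathbf A_\Lambda^\dagger\|\,\|\mathbf e\|$. We estimate this factor as the extra samples become sparse.

**Theorem 3.1.** *Under the hypotheses of Theorem 2.1, for all sufficiently large $n$ the set $\Omega$ in Theorem 2.2 can be chosen so that*
$$\|\mathbf A_{\Lambda_\Omega}^\dagger\|\le e^{Cn}.$$
*Consequently, for all sufficiently small $\epsilon>0$ there is $\Omega\subset\mathbb Z$ with $d^+(\Omega)\le\epsilon$ and $\|\mathbf A_{\Lambda_\Omega}^\dagger\|\le e^{C'/\epsilon}$. The constants $C$ and $C'$ depend only on $P,t_1,\dots,t_N,\delta,\rho$.*

For the heat filter on a fixed lattice, the bound in [3, Corollary 3.3] is polynomial in $n$. For irregular schemes, exponential growth can be unavoidable wherever the extra samples are placed.

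**Theorem 3.2.** *Let $P(\xi)=-\xi^2$, $N=2$, $t_1=0$ and $t_2=1$. There are a separated scheme $\Lambda$ with $d^-(\Lambda)>1$ and a constant $c>0$ such that*
$$\|\mathbf A_{\Lambda_\Omega}^\dagger\|\ge e^{c/\epsilon}$$
*for all sufficiently small $\epsilon>0$ and all $\Omega\subset\mathbb R$ with $d^+(\Omega)\le\epsilon$.*

### 3.1. Proofs for Section 3

*Proof of Theorem 3.1.* For large $n$, (2.14) gives $\|\mathbf A_{\Lambda_\Omega}^\dagger\|^2\le4n(2C+1)e^{2Cn}$. This is the first claim after enlarging $C$. For the second, take $n=\lceil k/\epsilon\rceil$. ∎

*Proof of Theorem 3.2.* Consider the wave packet $\psi(x)=e^{-x^2/(2r)}\sin(3\pi x/4)$. With $b=1+2/r$, its state at time $1$ is
$$\psi_1(x)=b^{-1/2}\exp\Big(-\frac{x^2}{2rb}-\frac{9\pi^2}{16b}\Big)\sin\frac{3\pi x}{4b}.$$
Thus $\psi$ vanishes on $\frac43\mathbb Z$, and $\psi_1$ vanishes on $\frac43b\mathbb Z$.

Fix a large $r_0$. Partition $\mathbb R$ into cells with endpoints in $8\mathbb Z$ and lengths at least $r_0$. Arrange that for each $r\in8\mathbb N$ with $r\ge r_0$ there are arbitrarily long runs of consecutive cells of length $r$. Let $X_1=\frac43\mathbb Z$. In a cell with center $u$ and length $r$, let $X_2$ consist of the points of $u+\frac43(1+2/r)\mathbb Z$ within distance $r/2-1$ of $u$. The scheme is separated, and $d^-(\Lambda)\ge\frac34+\frac12$ if $r_0$ is large. Note that every center $u$ lies in $X_1$.

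Define $\varphi\in PW$ by multiplying $\hat\psi$ by a fixed smooth cutoff that equals $1$ on $[-7\pi/8,7\pi/8]$ and is supported in $[-\pi,\pi]$. Outside $[-7\pi/8,7\pi/8]$, the function $\hat\psi$ and its first two derivatives have $L^1$-norm exponentially small in $r$. Hence $|\varphi_t-\psi_t|(x)\le e^{-cr}(1+x^2)^{-1}$ for $t=0,1$ and large $r$. Let $u$ be the center of a cell of length $r$. After decreasing $c$, we obtain
$$|\varphi_t(x-u)|\le\frac{e^{-cr}}{1+|x-u|^2}\qquad\text{if }(x,t)\in\Lambda,\ \text{ or if }|x-u|\ge r/2\text{ and }t\in\{0,1\}. \tag{3.1}$$
Moreover $\|\varphi\|_2^2\sim\frac12\sqrt{\pi r}$, while $\sum_{l\ne0}|\langle\varphi,\varphi(\cdot-lr)\rangle|\to0$ as $r\to\infty$. So for large $r$ the translates of $\varphi$ by $r\mathbb Z$ have lower Riesz bound at least $1$.

Let $d^+(\Omega)\le\epsilon$ with $\epsilon$ small, and choose $r\in8\mathbb N$ with $1/(10\epsilon)\le r\le1/(5\epsilon)$. Take a run of $M$ cells of length $r$, with centers $u_1,\dots,u_M$. Let $I$ be the interval concentric with the run and three times as long. For large $M$, it contains fewer than $M$ points of $\Omega$. So there is a function
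$$f=\sum_{l=1}^Mc_l\,\varphi(\cdot-u_l),\qquad\sum_l|c_l|^2=1,$$
that vanishes on $\Omega\cap I$, and $\|f\|_2\ge1$.

By (3.1) and Schur's test, $\|\mathbf A_\Lambda f\|\le Ce^{-cr}$, with $C$ independent of $M$ and $r$. By (3.1) and the Cauchy–Schwarz inequality, $\sum_{y\in\Omega\setminus I}|f(y)|^2\to0$ as $M\to\infty$. Therefore $\|\mathbf A_{\Lambda_\Omega}^\dagger\|\ge C^{-1}e^{cr}$. Since $r\ge1/(10\epsilon)$, the theorem follows. ∎
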